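# Two Short Proofs for the Path-Length Models of the Balanced Minimum Evolution Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Balanced Minimum Evolution Problem (BMEP) asks for an unrooted binary tree on $n\ge 3$ taxa that minimizes a weighted sum of the given dissimilarities. The main result of Catanzaro, Labbé, Pesenti and Salazar-González (2012) is that a polynomial size integer program, called PL4, models this problem exactly. In this article we give a short and self-contained proof of that result, with the edge-counting constraint of PL4 read over unordered pairs. The proof rests on one observation: in a feasible solution, the distance variables increase strictly along every path. It also shows that four families of constraints are redundant and that the four-index variables can be eliminated. We then prove, by a single induction, the later form of the result that involves only the taxa. A real symmetric matrix with zero diagonal is the path-length matrix of an unrooted binary tree if and only if it satisfies the Kraft equality of one fixed taxon and the strong triangle and strong four-point conditions that contain this taxon. Neither proof uses a tree realization theorem.

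*Keywords:* balanced minimum evolution, integer programming, path-length matrices, four-point condition, Kraft equality.

## 1 Introduction

Distance methods in phylogenetics explain the dissimilarities observed among a set $\Gamma$ of $n\geq 3$ species, or *taxa*, by means of a tree. The candidate trees, called *phylogenies*, have the taxa as leaves and all other vertices of degree three. Pauplin (2000) proposed to choose among them as follows.

**Problem.** *The Balanced Minimum Evolution Problem (BMEP).* Given a symmetric matrix $(d_{ij})$ indexed by $\Gamma$, find a phylogeny $T$ minimizing
$$\mathcal L(T)=\sum_{i\in\Gamma}\sum_{j\in\Gamma\setminus\{i\}} d_{ij}\,2^{-\sigma_{ij}},\tag{1}$$
where $\sigma_{ij}$ is the number of edges between $i$ and $j$ in $T$.

The criterion is statistically consistent (Desper and Gascuel, 2004), and the problem is $\mathcal{NP}$-hard (Fiorini and Joret, 2012). Since (1) depends on $T$ only through its path lengths, it is natural to take these lengths as variables. One then needs constraints that force the variables to come from a phylogeny.

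Catanzaro et al. (2012) gave such constraints in their model PL4, which has a distance variable for each pair of vertices, internal ones included. Their article has no numbered theorem. Its main result is that PL4 is a valid polynomial size formulation of the BMEP. They justify this by citing the Kraft equality (Parker and Ram, 1999) and the four-point condition (Buneman, 1974), and they leave the sufficiency argument to the reader. Some argument is needed. Buneman's theorem for graphs concerns the shortest-path distance of a connected graph, whereas the graph selected by PL4 is not known in advance to be connected, nor are the variables known to be its distances.

Later work removed the internal vertices. Catanzaro et al. (2020, 2025) characterized the integer matrices of path lengths between taxa by means of the Kraft equalities and strong forms of the triangle and four-point conditions. The 2025 article builds on strengthened results about tree realization, and it shows that the triples and quartets containing one fixed taxon suffice. Chindelevitch et al. (2026) shortened the proof of this last reduction. We quote these results as Chindelevitch et al. report them, and we compare methods rather than individual lines of proof. Catanzaro et al. (2024) studied when the four-point conditions can be omitted, and Leahy and Skums (2026) gave a different model, based on binary codewords.

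In this article we prove both forms of the result from first principles. Section 2 collects the necessary conditions. Section 3 proves that PL4 is exact (Theorem 1), and Section 4 proves the characterization on the taxa alone (Theorem 2). The two statements are essentially those of the authors above, and our contribution lies in the proofs. We never realize the variables by a weighted tree whose weights and degrees must then be determined, and we need no separate reduction to one taxon.

## 2 Notation and Necessary Conditions

A phylogeny has $n-2$ internal vertices and $2n-3$ edges. We label the internal vertices by a fixed set $V$, and we write $W=\Gamma\cup V$ and $\Gamma_i=\Gamma\setminus\{i\}$. Given a phylogeny, $\sigma_{uv}$ denotes the number of edges between $u,v\in W$. The restriction of $\sigma$ to $\Gamma$ is its *path-length matrix*. Paths never repeat a vertex.

The next two propositions are well known, and we prove them to keep the article self-contained. The edge count in the first proof can also be found in Chindelevitch et al. (2026).

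**Proposition 1.** *Every phylogeny satisfies the* Kraft equalities *and the* third equality:
$$\sum_{j\in\Gamma_i}2^{-\sigma_{ij}}=\frac12\qquad\forall\, i\in\Gamma,\tag{2}$$
$$\sum_{i\in\Gamma}\sum_{j\in\Gamma_i}\sigma_{ij}2^{-\sigma_{ij}}=2n-3.\tag{3}$$

*Proof.* Let $uv$ be an edge, and let $A$ be the set of taxa on the side of $u$. Place a unit mass at $u$, and let each internal vertex pass half of its mass to each of its two neighbors farther from $v$. All the mass ends in $A$, hence
$$\sum_{j\in A}2^{-\sigma_{uj}}=1.\tag{4}$$
When $v$ is a taxon, this is (2). Multiplying the identities (4) for the two sides of an edge shows that the terms $2^{-\sigma_{ij}}$, over the ordered pairs of taxa separated by that edge, add up to $1$. Summing over the edges gives (3). □

**Proposition 2.** *In a phylogeny, any four distinct vertices satisfy the* four-point condition
$$\sigma_{uv}+\sigma_{pq}\le\max\{\sigma_{up}+\sigma_{vq},\ \sigma_{uq}+\sigma_{vp}\}.\tag{5}$$
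*If they are taxa, two of these three sums are equal and exceed the third by at least $2$. Moreover, any three distinct taxa satisfy*
$$\sigma_{ik}+\sigma_{kj}\ge\sigma_{ij}+2.\tag{6}$$

*Proof.* An edge contributes equally to the three sums unless it separates the four vertices into two pairs. In that case it contributes $0$ to the sum for that pairing and $2$ to each of the others. All such edges give the same pairing, because an edge separating $u,v$ from $p,q$ makes the paths from $u$ to $v$ and from $p$ to $q$ disjoint. So two sums are equal and exceed the third by twice the number of such edges, and (5) follows.

The paths between three taxa $i,j,k$ meet at an internal vertex $c$, and $\sigma_{ik}+\sigma_{kj}-\sigma_{ij}=2\sigma_{kc}\ge2$. A fourth taxon lies in the same branch at $c$ as exactly one of $i,j,k$. The edge from $c$ into that branch separates the four taxa into two pairs. □

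## 3 Exactness of the Formulation PL4

Let $L=\{1,\dots,n-1\}$. The model has a binary variable $x^k_{uv}$ for all distinct $u,v\in W$ and $k\in L$, intended to say that $u$ and $v$ are at distance $k$. It also has a binary variable $y_{uvpq}$ for all distinct $u,v,p,q\in W$. We use the abbreviations
$$\tau_{uv}=\sum_{k\in L}k\,x^k_{uv},\qquad w_{ij}=\sum_{k\in L\setminus\{1\}}2^{-k}x^k_{ij}.$$
The labels below are those of the September 2010 version of Catanzaro et al. (2012). Vertices named in the same constraint are pairwise distinct.

**Formulation 1.** *PL4*
$$
\begin{aligned}
\min\ &\textstyle\sum_{i\in\Gamma}\sum_{j\in\Gamma_i}d_{ij}w_{ij} &&&&\text{(7a)}\\
\text{s.t. }&\textstyle\sum_{k\in L}x^k_{uv}=1 &&u,v\in W&&\text{(7b)}\\
&x^k_{uv}=x^k_{vu} &&u,v\in W,\ k\in L&&\text{(7c)}\\
&\textstyle\sum_{j\in\Gamma_i}w_{ij}=\frac12 &&i\in\Gamma&&\text{(7d)}\\
&\textstyle\sum_{i\in\Gamma}\sum_{j\in\Gamma_i}\sum_{k\ge2}k2^{-k}x^k_{ij}=2n-3 &&&&\text{(7e)}\\
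&\tau_{uv}+\tau_{pq}\le\tau_{up}+\tau_{vq}+(2n-2)y_{uvpq} &&u,v,p,q\in W&&\text{(7f)}\\
&\tau_{uv}+\tau_{pq}\le\tau_{uq}+\tau_{vp}+(2n-2)(1-y_{uvpq}) &&u,v,p,q\in W&&\text{(7g)}\\
&x^1_{ij}=0 &&i,j\in\Gamma&&\text{(7h)}\\
&\textstyle\sum_{\{u,v\}\subseteq W}x^1_{uv}=2n-3 &&&&\text{(7i)}\\
&\textstyle\sum_{v\in V}x^1_{iv}=1 &&i\in\Gamma&&\text{(7j)}\\
&\textstyle\sum_{u\in W\setminus\{v\}}x^1_{vu}=3 &&v\in V&&\text{(7k)}\\
&x^1_{uv}+x^1_{up}+x^1_{pv}\le2 &&u,v,p\in V&&\text{(7l)}\\
&x^k_{ij}+1\ge x^{k-1}_{ip}+x^1_{pj} &&i,j\in\Gamma,\ p\in V,\ 2\le k\le n-2&&\text{(7m)}\\
&x^k_{uv}+x^{k-2}_{uv}+1\ge x^{k-1}_{up}+x^1_{pv} &&u,v,p\in W,\ 3\le k\le n-2&&\text{(7n)}
\end{aligned}
$$

The model has $O(n^4)$ variables and constraints. The sum in (7i) must run over unordered pairs, since otherwise (7c) would make it even. The degree constraints are an essential part of the result: for $n=5$, the choice $\tau\equiv3$ on $W$ satisfies the Kraft equalities and the four-point condition, but it describes no tree.

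**Theorem 1.** *Let $n\ge3$. A binary vector $x$ is part of a feasible solution of PL4 if and only if there is a phylogeny $T$ on $W$ such that $x^k_{uv}=1$ exactly when $\sigma_{uv}=k$. The objective value is then $\mathcal L(T)$, so PL4 solves the BMEP. The same holds if any of (7e), (7i), (7m) and (7n) are deleted.*

*Proof.* Let $(x,y)$ satisfy all constraints except possibly the four listed. Then $\tau$ is symmetric, its values lie in $L$, and it satisfies the four-point condition by (7f) and (7g). Let $G$ be the graph on $W$ whose edges are the pairs with $\tau_{uv}=1$. Taxa have degree one in $G$, and the other vertices have degree three. So $G$ has $2n-3$ edges, and by (7l) it has no triangle.

If $ab$ and $cd$ are disjoint edges, then $\tau_{ab}+\tau_{cd}=2$ is the least value that a sum of two distances can take. By the four-point condition, each of the other two sums is then at most the other, that is,
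$$\tau_{ac}-\tau_{ad}=\tau_{bc}-\tau_{bd}.\tag{8}$$
Consider a path $v_0v_1\cdots v_k$ in $G$ with $k\ge2$. Apply (8) with $c=v_k$ and $d=v_{k-1}$, letting $ab$ run through the edges of $v_0\cdots v_{k-2}$. We obtain
$$\tau_{v_0v_k}-\tau_{v_0v_{k-1}}=\tau_{v_{k-2}v_k}-1\ge1,\tag{9}$$
where the inequality holds because $G$ has no triangle. Hence the ends of any path with $k$ edges satisfy $\tau_{v_0v_k}\ge k$.

It follows that $G$ has no cycle, for a cycle would give a path with $k\ge2$ and $\tau_{v_0v_k}=1$. A forest with $2n-2$ vertices and $2n-3$ edges is a tree. So $G$ is a phylogeny, and its distances satisfy $\sigma\le\tau$. By (7d) and (2),
$$\sum_{j\in\Gamma_i}2^{-\tau_{ij}}=\frac12=\sum_{j\in\Gamma_i}2^{-\sigma_{ij}}\qquad\forall\,i\in\Gamma,$$
which forces $\tau=\sigma$ on the taxa. Thus every increment (9) along a path between two taxa equals $1$. Each path with two edges lies on such a path, so its ends have $\tau=2$. By (9) again, $\tau=\sigma$ on all of $W$.

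Conversely, let $x$ encode the distances of a phylogeny. These lie in $L$, since a path has at most $n-2$ inner vertices. Proposition 1 gives (7d) and (7e). By (5), we can choose $y_{uvpq}$ so that one of (7f) and (7g) holds with its last term equal to zero. The other then holds because its left-hand side is at most $2n-2$. Constraints (7m) and (7n) hold because moving one end of a path to an adjacent vertex changes the length by $\pm1$, and by $+1$ if the new end is a taxon other than the fixed end. The remaining constraints are immediate, and (7a) equals (1). □

Buneman (1974) showed that a connected graph without triangles is a tree when its own distance satisfies the four-point condition. The argument above is in the same spirit, but it obtains both connectivity and the identity $\tau=\sigma$ from (9). It uses the four-point condition only through (8), and this gives a model with fewer variables.

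**Proposition 3.** *Theorem 1 remains true if the variables $y$ are removed and (7f) and (7g) are replaced by*
$$\tau_{ac}+\tau_{bd}-\tau_{ad}-\tau_{bc}\le(2n-4)(2-x^1_{ab}-x^1_{cd})\qquad\forall\text{ distinct }a,b,c,d\in W.\tag{10}$$

*Proof.* The left-hand side never exceeds $2n-4$, so (10) matters only when $ab$ and $cd$ are both edges. In that case (10), together with the same inequality with $c$ and $d$ exchanged, is exactly (8). Every phylogeny satisfies (8), and (8) is all that the proof of Theorem 1 draws from (7f) and (7g). □

## 4 A Characterization on the Taxa Alone

We now drop the internal vertices, and also the assumption that the distances are integers. In a rooted binary tree, every vertex has zero or two children, the root has depth $0$, and each vertex counts as its own ancestor.

The next proposition is a matrix version of the inequality of Kraft (1949). Its proof runs the usual induction for that inequality together with the usual splitting of an ultrametric at its extreme value (see Semple and Steel, 2003, Chapter 7). In this way the inequality and the tree are obtained at the same time.

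**Proposition 4.** *Let $g$ be a real symmetric matrix indexed by a finite nonempty set $S$, with all entries at least $m$. Suppose that*

$(\ast)$ *for all $i,j,k\in S$, not all equal, two of $g_{ij},g_{ik},g_{jk}$ coincide and the third exceeds them by at least $1$.*

*Then $\sum_{i\in S}2^{-g_{ii}}\le2^{-m}$. If equality holds, there is a rooted binary tree with leaf set $S$ in which the last common ancestor of $i$ and $j$ has depth $g_{ij}-m$, for all $i,j\in S$.*

*Proof.* We use induction on $|S|$, the case $|S|=1$ being clear. Let $|S|\ge2$, and let $\mu=g_{ab}$ be the least entry of $g$. Taking $i=j$ in $(\ast)$ shows that every diagonal entry exceeds $\mu$. Hence the sets
$$A=\{i\in S: g_{ia}>\mu\},\qquad B=\{i\in S: g_{ia}=\mu\}$$
partition $S$, with $a\in A$ and $b\in B$.

If $i\in A$ and $j\in B$, then $(\ast)$ for $i,j,a$ gives $g_{ij}=\mu$. If $i$ and $j$, possibly equal, lie in the same part, choose $k$ in the other part. Then $g_{ik}=g_{jk}=\mu$, and $(\ast)$ gives $g_{ij}\ge\mu+1$. The induction hypothesis therefore applies to $A$ and to $B$ with the bound $\mu+1$, and
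$$\sum_{i\in S}2^{-g_{ii}}\le2^{-(\mu+1)}+2^{-(\mu+1)}=2^{-\mu}\le2^{-m}.$$
Equality forces $\mu=m$ and equality for both parts. Joining the two resulting trees under a new root gives the required tree. □

**Theorem 2.** *Let $n\ge3$, fix $r\in\Gamma$, and let $\tau$ be a real symmetric matrix indexed by $\Gamma$ with zero diagonal. Then $\tau$ is the path-length matrix of a phylogeny if and only if the following hold:*

1. *(Kraft equality)* $\sum_{j\in\Gamma_r}2^{-\tau_{rj}}=\frac12$;
2. *(strong triangle inequalities)* $\tau_{ik}+\tau_{kj}\ge\tau_{ij}+2$ *for all distinct $i,j,k\in\Gamma$ with $r\in\{i,j,k\}$;*
3. *(strong four-point conditions) for all distinct $i,j,k\in\Gamma_r$, two of the sums $\tau_{ij}+\tau_{rk}$, $\tau_{ik}+\tau_{rj}$, $\tau_{jk}+\tau_{ri}$ are equal and exceed the third by at least $2$.*

*Proof.* Necessity follows from Propositions 1 and 2. For sufficiency, consider the classical Gromov products
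$$g_{ij}=\tfrac12(\tau_{ri}+\tau_{rj}-\tau_{ij}),\qquad i,j\in\Gamma_r,$$
so that $g_{ii}=\tau_{ri}$. Condition 2 says that $g_{ij}\ge1$ and $g_{ii}\ge g_{ij}+1$ for $i\ne j$. So all entries of $g$ are at least $1$, and $(\ast)$ holds when two indices coincide. Condition 3 is $(\ast)$ for distinct indices, because
$$\tau_{ij}+\tau_{rk}=(\tau_{ri}+\tau_{rj}+\tau_{rk})-2g_{ij}.$$
Condition 1 is the case of equality in Proposition 4, with $S=\Gamma_r$ and $m=1$.

Take the tree provided by that proposition and attach $r$ to its root. The result is a phylogeny in which, for $i,j\in\Gamma_r$,
$$\sigma_{ri}=g_{ii}=\tau_{ri},\qquad\sigma_{ij}=g_{ii}+g_{jj}-2g_{ij}=\tau_{ij}.\qquad\square$$

Theorem 2 contains the characterization of Catanzaro et al. (2020, 2025) quoted in Section 1. Integrality, the third equality, the other Kraft equalities and the conditions that avoid $r$ all follow from its hypotheses.

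## 5 Conclusion

We proved that PL4 models the BMEP exactly, and that one Kraft equality, together with the strong conditions through one taxon, characterizes the path-length matrices. Both proofs follow the same plan. The local conditions force each distance to grow by at least one per step, and the Kraft equality leaves no room for more.

Our redundancy statements concern integer solutions only, and the deleted constraints may still tighten the linear relaxation. We did not revisit the strengthening inequalities or the experiments of Catanzaro et al. (2012). Nor did we address their conjecture that symmetry, (2), (3) and the weak condition (5), imposed on the taxa alone, characterize the path-length matrices among integer matrices.
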